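# Weighted Majority Voting Learns Every Simple Part of a Binary Relation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the on-line prediction of the entries of an $n\times m$ binary matrix in an adversarial order. We give a deterministic polynomial-time weighted majority algorithm that makes $O(ms^{1-1/d}+s\sqrt{m\log nm})$ mistakes on *every* set of $s$ rows of shatter exponent $d>1$. This includes every set of VC dimension at most $d$. The algorithm is told neither the set nor $d$, and the other rows are arbitrary. When $s$ and $m$ are polynomially related, the first term is optimal for shatter exponent $d$ up to a constant factor, even for a learner that knows the set and has unlimited time. The algorithm also tolerates corrupted entries.

We then give a tradeoff between weights and mistakes. With $(nm)^{O(t)}$ weights the second term falls to $s\sqrt{m/t}$, up to logarithmic factors. At $t=m$ the bound is nearly optimal however tall the matrix is.

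**Keywords:** on-line learning, mistake bounds, weighted majority voting, binary relation, VC dimension

## 1. Introduction

In this paper we show that weighted majority voting over small groups of rows learns far more than clustered relations, and that it does so at the optimal rate. We use the model of Goldman, Rivest and Schapire (1993). A binary relation is an $n\times m$ matrix $M$ with entries $\pm1$. In each trial an adversary names an entry not named before, the learner predicts it, and its value is revealed. For a set $S$ of rows, $\mu(S)$ denotes the number of wrong predictions in those rows.

Goldman and Warmuth (1995) considered matrices whose rows form $k$ clusters, with $\alpha$ entries in all differing from the cluster centers. With exponentially many weights they obtained $O(km+\alpha+n\log k)$ mistakes. With one weight per pair of rows they obtained $O(km+n\sqrt{m\log k}+\sqrt{\alpha mn})$. They asked where else this ability to cluster could be exploited, and how the mistake bound trades off against the number of weights. We address both questions.

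Our first contribution replaces clusters by bounded dimension. A set of rows has *shatter exponent* $d$ if it shows $O(q^d)$ distinct patterns on any $q$ columns. This covers every set of VC dimension $d$, and such a set need not have any tight clusters. We prove that a single polynomial-time algorithm, with no parameter to tune, satisfies

$$\mu(S)=O\Big(ms^{1-1/d}+s\sqrt{m\log nm}\Big)\tag{1}$$

for every matrix, every order of presentation, and every set $S$ of $s$ rows of shatter exponent $d>1$. Nothing is assumed about the other rows. We also prove that no learner can improve the first term. For a square matrix and $d>2$ the first term always dominates. The algorithm then attains the minimax rate simultaneously on all such sets of polynomial size, as if each had been pointed out in advance.

Our second contribution is a family of algorithms that connects the polynomial and exponential extremes. Voting over groups of size $t$ uses $(nm)^{O(t)}$ weights. Up to logarithmic factors, it replaces the second term of (1) by $s\sqrt{m/t}+s$. We give evidence, short of a lower bound on running time, that this dependence on $t$ is the right one.

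There are two earlier routes to bounds of this kind. The first is to cover $S$ by $O(\varepsilon^{-d})$ clusters of radius $\varepsilon m$. The polynomial algorithm of Goldman and Warmuth then gives a leading term $ms^{1-1/(2d+1)}$. Even their exponential algorithm, run on $S$ alone, gives only $ms^{1-1/(d+1)}$.

The second route uses matrix multiplicative updates (Hazan, Kale & Shalev-Shwartz, 2012). Herbster, Pasteris and Pontil (2016) bound the total number of mistakes by $\tilde O(n+m)$ times the squared margin complexity. Known factorizations bound the latter by $\tilde O(\min\{n,m\}^{1-1/d})$ when the *whole* matrix has shatter exponent $d$ (Muthukrishnan & Nikolov, 2012; Matoušek, Nikolov & Talwar, 2020; see also Nikolov, Tang & Ullman, 2026). So the case of (1) in which $S$ is the whole matrix and $n\le m$ already follows, up to logarithms. For $n>m$ this route gives $nm^{1-1/d}$, which (1) improves by a polynomial factor when $d>2$ and $n\ge m^{1+\Omega(1)}$. These bounds also count mistakes over the entire matrix, so they say nothing about a small set hidden among random rows.

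Our analysis chains over nets of rows, as Matoušek (1995) did for discrepancy. The new difficulty is that a pairwise weight controls the correlation of two rows only up to the square root of their overlap, and the adversary chooses the overlaps. We overcome this by bounding the overlaps themselves. Chaining shows that a set with excessive overlap contains a subset whose overlap is still more excessive, which is impossible for an extremal set.

Section 2 recalls the voting scheme and Section 3 describes the algorithms. Section 4 defines the relations we consider and proves the lower bound. Section 5 contains the main result, and Section 6 the tradeoff. Section 7 lists what remains open.

## 2. Preliminaries

We use a form of weighted majority voting (Littlestone & Warmuth, 1994) in which experts may abstain. Each expert has a positive weight $w$ and casts a vote $v\in(-1,1)$, with $v=0$ for an abstention. The learner predicts $+1$ if $\sum wv\ge0$ and $-1$ otherwise. After a correct prediction nothing changes. After a mistake with true value $y$, each weight is multiplied by $1+yv$. A mistake implies $y\sum wv\le0$, so *the total weight never increases*.

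We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the entrywise product, and $\lg$ for the base 2 logarithm. Throughout,

$$\Lambda=3\ln(2nm).$$

## 3. Algorithms That Vote Over Groups

Number the mistakes in each row in the order in which they occur. For $1\le D,i\le m$, the $i$th *$D$-block* of a row consists of its mistakes numbered $(i-1)D+1,\dots,iD$. A block is *full* once it contains $D$ mistakes. A block $a$ has a vector $x_a\in\{0,\pm1\}^m$, which holds the true entries in the columns of its mistakes and zero elsewhere. Blocks let us compare rows on which the learner has made very different numbers of mistakes.

Fix an integer $t\ge2$. An expert consists of a length $D$, a nonempty set $R$ of at most $t$ $D$-blocks, and a rate $\eta=2^{-i}$ with $1\le i\le\lceil\lg m\rceil+1$. Define

$$P_j^{\pm}=\prod_{a\in R}(1\pm\eta x_{aj}),\qquad \Phi(R,\eta)=\prod_{j=1}^m\frac{P_j^++P_j^-}{2}.$$

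Thus $\Phi$ is the usual Bayesian likelihood ratio for the hypothesis that the blocks of $R$ are noisy copies of one random row. The algorithm is shown in Figure 1.

> **Group-Vote$(t)$**
>
> Give each expert the initial weight $(nm)^{-|R|}$. In each trial:
>
> 1. Receive an entry $(r,j)$.
> 2. An expert is awake if $R$ contains the $D$-block that would receive the next mistake of row $r$. An awake expert votes $v=\eta(P_j^+-P_j^-)/(P_j^++P_j^-)$. All others vote $0$.
> 3. Predict by weighted majority and receive $y=M_{rj}$.
> 4. After a mistake, multiply each weight by $1+yv$ and record the mistake in its blocks.

*Figure 1.* The algorithm for groups of size at most $t$.

The update keeps each weight equal to $(nm)^{-|R|}\Phi(R,\eta)$. There are $(nm)^{O(t)}$ weights, all rational, and each trial takes time $(nm)^{O(t)}$. For a pair $R=\{a,a'\}$ we have

$$\Phi(R,\eta)=\prod_j(1+\eta^2x_{aj}x_{a'j}).$$

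This is the edge weight of Goldman and Warmuth's *Learn-Relation*. So Group-Vote$(2)$ is essentially their algorithm, applied to blocks and run at all rates at once.

**LEMMA 1** *At all times, every expert satisfies $\ln\Phi(R,\eta)\le|R|\Lambda$.*

**Proof:** There are $m$ lengths and at most $2m$ rates. For each length there are $nm$ blocks, so $\sum_R(nm)^{-|R|}\le e-1$. The total weight is therefore always at most $4m^2$. Hence $\Phi(R,\eta)\le4m^2(nm)^{|R|}\le e^{|R|\Lambda}$. ∎

This is the only property of the algorithm that we use.

## 4. A Generalization: Relations of Bounded Dimension

In the allergist example of Goldman, Rivest and Schapire, rows are patients and columns are allergens. Suppose that a patient is described by $d$ hidden real quantities, and that each allergen causes a reaction when some linear combination of them exceeds a threshold. There may then be no allergy types at all, even approximately. However, $q$ hyperplanes divide $\mathbb R^d$ into $O(q^d)$ faces, so any $q$ allergens produce only $O(q^d)$ patterns of reaction. We take this property as our definition.

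A sign matrix is *$(c,d)$-simple* if, for every $q\ge1$, its rows have at most $cq^d$ distinct restrictions to any $q$ columns. By Sauer's (1972) lemma, rows of VC dimension at most $d$ form a $(2,d)$-simple matrix. Repeating rows or columns preserves simplicity. A set $S$ of rows of $M$ is *$(c,d)$-simple with noise $\alpha$* if changing at most $\alpha$ of its entries gives a $(c,d)$-simple matrix.

From now on $d>1$ is a real number, and implicit constants depend only on $c$ and $d$. We need Haussler's (1995) packing lemma, in the form for shatter functions given by Matoušek (1999, Lemma 5.14). The weighted statement follows from the unweighted one by repeating columns.

**LEMMA 2** *(Haussler) There is a constant $K=K(c,d)\ge1$ with the following property. Put any probability distribution on the columns of a $(c,d)$-simple matrix, and let $0<\varepsilon\le1$. A set of rows in which every two disagree with probability greater than $\varepsilon$ has at most $K\varepsilon^{-d}$ members.*

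The next lemma is the standard chaining decomposition.

**LEMMA 3** *Let $A_a$, for $a\in I$, be the $N$ rows of a $(c,d)$-simple matrix. Let $w\in[0,1]^m$ be nonzero, and let $L=\max\{1,\lceil(\lg N)/d\rceil\}$. There are partitions $\mathcal P_0,\dots,\mathcal P_L$ of $I$, and vectors $b_{i,J}\in[-1,1]^m$ for $J\in\mathcal P_i$, such that*

$$|\mathcal P_i|\le K2^{id},\qquad \|b_{i,J}\|^2\le2^{1-i}\|w\|^2,\qquad w\circ A_a=2\sum_{i=0}^Lb_{i,J_i(a)},$$

*where $J_i(a)$ is the part of $\mathcal P_i$ that contains $a$.*

**Proof:** Give column $j$ probability $w_j^2/\|w\|^2$, and measure distance by the probability of disagreement. For $i<L$ let $N_i\subseteq I$ be a maximal set with pairwise distances greater than $2^{-i}$, and let $N_L=I$. Then $|N_0|=1$. Also $|N_i|\le K2^{id}$ for all $i$, by Lemma 2 and the choice of $L$.

For $i\ge1$, let the parent of $v\in N_i$ be a nearest element $v'\in N_{i-1}$. By maximality it lies within distance $2^{1-i}$. Let $\mathcal P_i$ group the elements of $I$ by their ancestor $v\in N_i$. For the part $J$ with ancestor $v$, put $b_{i,J}=w\circ(A_v-A_{v'})/2$ if $i\ge1$, and $b_{0,J}=w\circ A_v/2$. The norm bounds follow, and the sum telescopes. ∎

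We now show what any learner must pay. The first term below also appears in the Zarankiewicz bound of Fox, Pach, Sheffer, Suk and Zahl (2017).

**THEOREM 1** *For all $d>1$ and $\delta>0$ there is a $c$ such that the following holds for all large $m$ and all $s\ge m^\delta$. Every learner, even a randomized one with unlimited time, makes $\Omega(ms^{1-1/d}+s\log m)$ expected mistakes on some $(c,d)$-simple $s\times m$ matrix, for some order of presentation.*

**Proof:** Mark each entry independently with probability $p=s^{-1/d}$. With probability $1-o(1)$ there are at least $ms^{1-1/d}/2$ marks.

Let $\beta=\lfloor d\rfloor+1-d>0$, and fix $q\le1/p$ columns. Call a row heavy if it has more than $\lfloor d\rfloor$ marks in these columns. The number of heavy rows is binomial with mean at most $s(qp)^{\lfloor d\rfloor+1}=q^d(qp)^\beta$. For $c_0\ge e^2$, the probability that it reaches $c_0q^d$ is at most

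$$\big(e(qp)^\beta/c_0\big)^{c_0q^d}\le\exp\Big(-c_0q^d\big(1+\beta\ln\tfrac1{qp}\big)\Big).$$

Let $\beta'=\min\{\beta,d-1\}$. Since $q^{d-1}\ge1+(d-1)\ln q$, we have

$$q^{d-1}\big(1+\beta\ln\tfrac1{qp}\big)\ge\beta'\ln\tfrac1p\ge\tfrac{\beta'\delta}{d}\ln m.$$

For large $c_0$ the probability is therefore at most $m^{-2q}$. By a union bound, some marking has at least $ms^{1-1/d}/2$ marks and fewer than $c_0q^d$ heavy rows for every set of $q\le1/p$ columns.

Set the unmarked entries to $-1$ and give the marked entries independent random signs. On $q\le1/p$ columns the rows show at most $(q+1)^{\lfloor d\rfloor}+c_0q^d$ patterns. On $q>1/p$ columns they show at most $s<q^d$. So every outcome is $(c_0+2^d,d)$-simple, and the learner errs on each marked entry with probability $1/2$.

For the second term, let each row be a threshold function of the column index. There are at most $q+1$ patterns on $q$ columns. Binary search with random answers forces $\Omega(\log m)$ expected mistakes per row. ∎

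## 5. The Polynomial-time Algorithm

This section uses only the experts with $|R|=2$. Its results therefore hold for Group-Vote$(2)$ and for every larger $t$.

### 5.1. The Analysis

Fix a length $D$ and consider the full $D$-blocks at the end of the session. For a nonempty set $I$ of such blocks and $\tau>0$, define

$$x_I=\frac1{|I|}\sum_{a\in I}x_a,\qquad \pi_{I,j}=\frac1{|I|}\sum_{a\in I}|x_{aj}|,\qquad F(I,\tau)=\sum_j\pi_{I,j}\min\{1,\tau\pi_{I,j}\}.$$

Note that $\sum_j\pi_{I,j}=D$, and that $\|\pi_I\|^2$ is the average number of columns shared by two blocks of $I$. For $\tau\le1$ we have $F(I,\tau)=\tau\|\pi_I\|^2$. Larger values of $\tau$ are needed only in Section 6.

The proof has three steps. Lemma 4 bounds the signed average $x_I$ in terms of the overlap. Lemma 5 uses chaining to bound the overlap in terms of signed averages, and closes the circle. Finally, long blocks must overlap, because there are only $m$ columns.

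**LEMMA 4** *For every nonempty set $I$ of full $D$-blocks,*

$$\|x_I\|^2\le\frac D{|I|}+8\sqrt\Lambda\,\|\pi_I\|.\tag{2}$$

*Consequently, for all $b\in\mathbb R^m$, $\theta>0$ and $0<\tau\le1$,*

$$\langle b,x_I\rangle\le\frac{\theta\|b\|^2}{\tau}+\theta F(I,\tau)+\frac{\tau D}{\theta|I|}+\frac{\tau\Lambda}{\theta^3}.\tag{3}$$

**Proof:** Let distinct blocks $a,a'$ share $\nu$ columns. We claim that $\langle x_a,x_{a'}\rangle\le8\sqrt{\Lambda\nu}$. This is clear if $\nu\le32\Lambda$. Otherwise $\xi=\sqrt{2\Lambda/\nu}$ lies between $m^{-1/2}$ and $1/4$, so some rate satisfies $\xi/4<\eta^2\le\xi$. We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, so Lemma 1 gives

$$\eta^2\langle x_a,x_{a'}\rangle-\eta^4\nu\le2\Lambda.$$

Hence $\langle x_a,x_{a'}\rangle\le5\sqrt{2\Lambda\nu}$, which proves the claim.

Now average over all ordered pairs from $I$. The diagonal contributes $D/|I|$, and concavity of the square root gives (2). For (3), combine (2) with

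$$\langle b,x_I\rangle\le\frac{\theta\|b\|^2}\tau+\frac{\tau\|x_I\|^2}{4\theta}\qquad\text{and}\qquad\frac{2\sqrt\Lambda\,\|\pi_I\|}\theta\le\theta\|\pi_I\|^2+\frac\Lambda{\theta^3}.\qquad∎$$

Let $S$ be $(c,d)$-simple with noise $\alpha$, and let $A$ be the corrected matrix. For a block $a$ in a row of $S$, let $A_a$ be the corresponding row of $A$. Count the nonzero entries of $x_a$ that disagree with $A_a$, and let $\alpha(I)$ be the average of this count over $a\in I$. The following is our key lemma.

**LEMMA 5** *For every nonempty set $I$ of full $D$-blocks from rows of $S$, and every $0<\tau\le1$, we have $F(I,\tau)=O(H(I,\tau))$, where*

$$H(I,\tau)=\tau D|I|^{-1/d}+\tau\Lambda+\min\{1,\tau\}\,\alpha(I).$$

**Proof:** Let $\psi$ be the supremum of $F(I,\tau)/H(I,\tau)$ over all such $I$ and $\tau$. It is finite because $F(I,\tau)\le\tau D$. Fix $I$ and $\tau$, and write $N=|I|$, $F=F(I,\tau)$ and $H=H(I,\tau)$.

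Put $w_j=\min\{1,\tau\pi_{I,j}\}$. Then $\langle w,\pi_I\rangle=F$ and $\|w\|^2\le\tau F$. Apply Lemma 3 with these weights. Since $|x_{aj}|=x_{aj}A_{aj}$ except at noisy entries,

$$F\le2\min\{1,\tau\}\,\alpha(I)+2\sum_{i=0}^L\sum_{J\in\mathcal P_i}\frac{|J|}N\langle b_{i,J},x_J\rangle.\tag{4}$$

At level $i$ we apply (3) with

$$\tau_i=2^{-i}\tau,\qquad\theta_i=\varepsilon\Big(2^{-i/4}+2^{-(d-1)(L-i)/2}+\frac1{L+1}\Big),$$

where $\varepsilon\le1/6$ is chosen below. Note that $\sum_i\theta_i=O(\varepsilon)$. We average each of the four terms of (3) over $J$, with weights $|J|/N$, and sum over $i$.

*First term.* We have $\theta_i\|b_{i,J}\|^2/\tau_i\le2\theta_iF$. The total is $O(\varepsilon)F$.

*Second term.* By Hölder's inequality,

$$\sum_{J\in\mathcal P_i}\frac{|J|}N\,\tau_iD|J|^{-1/d}\le\tau_iD\Big(\frac{|\mathcal P_i|}N\Big)^{1/d}\le K\tau DN^{-1/d}.$$

The average of $\alpha(J)$ is $\alpha(I)$, so the average of $H(J,\tau_i)$ is at most $KH$. Since $F(J,\tau_i)\le\psi H(J,\tau_i)$, the total is $O(\varepsilon)\psi H$.

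*Third term.* The total is

$$\sum_i\frac{\tau_iD|\mathcal P_i|}{\theta_iN}\le\frac{K\tau D\,2^{L(d-1)}}{\varepsilon N}\sum_i2^{-(d-1)(L-i)/2}=O(\varepsilon^{-1})\,\tau DN^{-1/d},$$

because $2^L\le2N^{1/d}$.

*Fourth term.* The total is at most $\varepsilon^{-3}\tau\Lambda\sum_i2^{-i/4}=O(\varepsilon^{-3})\tau\Lambda$.

Substituting in (4) gives

$$F\le C\varepsilon(F+\psi H)+C\varepsilon^{-3}H,$$

where $C$ depends only on $c$ and $d$. Choose $\varepsilon$ so that $C\varepsilon\le1/4$. Then $F/H\le\psi/3+O(1)$. Taking the supremum gives $\psi=O(1)$. ∎

We can now prove the main result.

**THEOREM 2** *Run Group-Vote$(2)$ on any matrix in any order. Every set $S$ of $s$ rows that is $(c,d)$-simple with noise $\alpha$ satisfies*

$$\mu(S)=O\Big(ms^{1-1/d}+s\sqrt{m\Lambda}+\min\big\{\sqrt{\alpha ms},\ \alpha+sm^{2/3}\Lambda^{1/3}\big\}\Big).$$

**Proof:** We may assume $\mu(S)\ge2s$. Let $D=\lfloor\mu(S)/2s\rfloor$, and let $I$ consist of all full $D$-blocks in rows of $S$. Each row has fewer than $D$ mistakes outside these blocks. Hence

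$$|I|\ge s,\qquad\alpha(I)\le\alpha/s,\qquad\mu(S)\le4sD.\tag{5}$$

By the Cauchy–Schwarz inequality and Lemma 5,

$$\frac{D^2}m\le\|\pi_I\|^2=F(I,1)=O\Big(Ds^{-1/d}+\Lambda+\frac\alpha s\Big).$$

So $D=O\big(ms^{-1/d}+\sqrt{m\Lambda}+\sqrt{\alpha m/s}\big)$. This gives the bound with the first term of the minimum.

For the second, apply Lemma 3 with $w=(1,\dots,1)$. Bound each $\langle b_{i,J},x_J\rangle$ by $\|b_{i,J}\|\,\|x_J\|$, and use (2) with $\|\pi_J\|^2\le D$. This gives

$$D-2\alpha(I)\le2\sum_{i=0}^L\sqrt{2^{1-i}m}\,\Big(\sqrt{D|\mathcal P_i|/|I|}+3(\Lambda D)^{1/4}\Big).\tag{6}$$

Since $|\mathcal P_i|\le K2^{id}$, both sums are bounded by geometric series. The right side is therefore $O\big(\sqrt{mDs^{-1/d}}+\sqrt m\,(\Lambda D)^{1/4}\big)$. Hence $D=O(\alpha/s+ms^{-1/d}+m^{2/3}\Lambda^{1/3})$. ∎

**COROLLARY 1** *Group-Vote$(2)$ makes $O(ms^{1-1/d})$ mistakes on every $(c,d)$-simple set of $s\le(m/\Lambda)^{d/2}$ rows. If $s\le(m/\Lambda)^{d/3}$ and the set has noise $\alpha$, it makes $O(\alpha+ms^{1-1/d})$ mistakes on the set.*

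For $c$ and $s$ as in Theorem 1, both bounds are optimal up to constant factors, since $\alpha$ random entries force $\alpha/2$ expected mistakes. Neither bound contains a logarithm. By comparison, the halving algorithm and the count of Alon, Moran and Yehudayoff (2016) give $O(n^{2-1/d}\log n)$ for a square matrix.

Theorem 2 holds for all sets at once, so it can be summed over any partition of the rows. For example, if the rows come from $k$ unknown classes of VC dimension $d$, the total number of mistakes is $O(mk^{1/d}n^{1-1/d}+n\sqrt{m\Lambda})$.

Inequality (6) also gives a bound with no assumption on dimension.

**COROLLARY 2** *Let $S$ be any set of $s$ rows, and let $T$ be the length of a minimum spanning tree of these rows in Hamming distance. Then*

$$\mu(S)=O\big(m+T\lg^2(2m)+sm^{2/3}\Lambda^{1/3}\big).$$

**Proof:** Take $D$ and $I$ as in (5). Use the construction of Lemma 3 on the true rows, with $w=(1,\dots,1)$ and $L=\lfloor\lg m\rfloor+2$. The vectors at level $L$ vanish, since $2^{1-L}<1/m$. The rows have a tour of length at most $2T$, so $|\mathcal P_i|\le1+2^{i+1}T/m$ for $i<L$. Now (6), without its level-$L$ term, gives

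$$D=O\Big(\sqrt{mD/s}+L\sqrt{TD/s}+\sqrt m\,(\Lambda D)^{1/4}\Big).$$

Solving for $D$ completes the proof. ∎

Rows that form $k$ clusters with noise $\alpha$ have $T\le km+2\alpha$. The corollary also covers rows that vary gradually along an unknown tree.

## 6. Trading Weights for Mistakes

Larger groups improve the last term of (3) and extend that inequality to $\tau>1$.

**LEMMA 6** *Run Group-Vote$(t)$. For every nonempty set $I$ of full $D$-blocks, every $b\in[-1,1]^m$, and all $0<\theta\le1/2$ and $0<\tau\le\theta^2t$,*

$$\langle b,x_I\rangle\le300\Big(\frac{\theta\|b\|^2}\tau+\theta F(I,\tau)+\frac{\tau D}{\theta|I|}+\frac\Lambda\theta\Big).\tag{7}$$

**Proof:** Call $\theta$ *available* if $\tanh\theta$ is one of the rates. Consecutive available values differ by a factor of at most 3. The largest lies between $0.5$ and $0.55$, and the smallest is at most $1/m$. If $\theta$ is below the smallest, (7) holds because $\langle b,x_I\rangle\le D\le m$. Otherwise round $\theta$ up to an available value. It now suffices to prove (7) with the constant 100.

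Let $f(z)=\ln\cosh z$. For a group $R$, put $X_j=\sum_{a\in R}x_{aj}$ and $Y_j=\sum_{a\in R}|x_{aj}|$. For every available $\theta$, Lemma 1 says that

$$\sum_j\big(f(\theta X_j)-Y_jf(\theta)\big)\le|R|\Lambda.\tag{8}$$

Let $N=|I|$ and $g=\lfloor\tau/\theta^2\rfloor\le t$.

*Case 1: $g<2$.* Then $\tau<2\theta^2<1$, and (3) implies (7).

*Case 2: $g\ge2$ and $g>N$.* Let $\theta'=\tau/(\theta N)$, so that $\theta'>\theta$. If $\theta'>1/2$, then $\langle b,x_I\rangle\le D\le2\tau D/(\theta N)$. Otherwise take an available $\theta''\in[\theta',3\theta']$, and apply (8) to $R=I$ and $\theta''$. We have $f(z)\le z^2/2$, and $f(z)\ge\beta z-\beta^2$ for $|\beta|\le1$. Therefore

$$\langle b,x_I\rangle\le\frac{\|b\|^2}{\theta''N}+\frac{\theta''D}2+\frac\Lambda{\theta''}\le\frac{\theta\|b\|^2}\tau+\frac{3\tau D}{2\theta N}+\frac\Lambda\theta.$$

*Case 3: $2\le g\le N$.* Let $R$ be a uniformly random $g$-subset of $I$, and let $h(z)=\min\{z,z^2\}$. We show in the appendix that, for every column $j$,

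$$\mathbb E\big[f(\theta X_j)-Y_jf(\theta)\big]\ge\frac16h(\theta g|x_{I,j}|)-14\,h(\theta^2g\,\pi_{I,j})-\frac{\theta^2g^2\pi_{I,j}}{2N}.\tag{9}$$

Sum over $j$ and use (8). Since $\sum_jh(\theta^2g\,\pi_{I,j})\le\theta^2g\,F(I,\tau)$, we obtain

$$\sum_jh(\theta g|x_{I,j}|)\le6g\Lambda+84\,\theta^2g\,F(I,\tau)+\frac{3\theta^2g^2D}N.$$

For $|\beta|\le1$ and $z\ge0$ we have $|\beta|z\le\beta^2+h(z)$. Hence

$$\langle b,x_I\rangle\le\frac{\|b\|^2}{\theta g}+\frac{6\Lambda}\theta+84\,\theta F(I,\tau)+\frac{3\theta gD}N.$$

The result follows from $\tau/2\le\theta^2g\le\tau$. ∎

**THEOREM 3** *Run Group-Vote$(t)$ on any matrix in any order. Every set $S$ of $s$ rows that is $(c,d)$-simple with noise $\alpha$ satisfies*

$$\mu(S)=O\Big(\alpha+ms^{1-1/d}+s\Lambda^3+\Lambda\sqrt{ms\,(s\Lambda^3+\alpha)/t}\Big).$$

**Proof:** We repeat the proof of Lemma 5, with (7) in place of (3) and with

$$H(I,\tau)=\tau D|I|^{-1/d}+\Lambda^3+\min\{1,\tau\}\,\alpha(I),\qquad0<\tau\le\tau_0=\varepsilon^2t/\Lambda^2.$$

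Since $L+1\le\Lambda$, we have $\varepsilon/\Lambda\le\theta_i\le1/2$. Thus $\tau_i\le\theta_i^2t$, and Lemma 6 applies at every level. The first three terms are estimated exactly as before. The fourth is now $\sum_i\Lambda/\theta_i\le\Lambda^3/\varepsilon$. The factor 300 changes only the constants $C$ and $\varepsilon$. So $F(I,\tau)=O(H(I,\tau))$ for all $\tau\le\tau_0$.

Take $D$ and $I$ as in (5), and let $\tau=\min\{\tau_0,m/D\}$. If the columns with $\tau\pi_{I,j}\ge1$ carry at least half of the sum $\sum_j\pi_{I,j}=D$, then $F(I,\tau)\ge D/2$. Otherwise $F(I,\tau)\ge\tau D^2/4m$ by the Cauchy–Schwarz inequality. Since $\tau\le m/D$, in both cases

$$\frac{\tau D^2}{4m}\le F(I,\tau)=O\Big(\tau Ds^{-1/d}+\Lambda^3+\frac\alpha s\Big).$$

So either $D=O(ms^{-1/d})$ or $\min\{\tau_0D^2/m,\,D\}=O(\Lambda^3+\alpha/s)$. The theorem follows from $\mu(S)\le4sD$. ∎

At $t=m$ the bound is $O(\alpha+ms^{1-1/d}+s\Lambda^3)$. This matches Theorem 1 throughout its range, except for the power of the logarithm in the last term.

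For smaller $t$, the noise-free bound contains the further term $s\sqrt{m/t}$, up to logarithms. We give evidence that this term is needed, using the low-degree method (Hopkins, 2018; Kunisky, Wein & Bandeira, 2019).

Let $n=s^2$, and reveal each entry independently with probability $p$. Under the distribution $\mathcal Q$, all entries are independent random signs. Under $\mathcal Q'$, a random set $S$ of $s$ rows is replaced by copies of one random vector $u\in\{\pm1\}^m$.

Suppose that $pm/\log n\to\infty$, and that a learner makes $o(spm)$ mistakes on every set of $s$ identical rows. Such a learner distinguishes the two distributions when it is run on the revealed entries. With high probability, under $\mathcal Q'$ it errs on less than a quarter of the revealed entries of some row, and under $\mathcal Q$ no such row exists.

Call a statistic *$t$-local* if it is a sum of arbitrary functions, each depending on the revealed data of at most $t$ rows.

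**THEOREM 4** *If $p^2mt\le1$, then every $t$-local statistic $G$ satisfies*

$$|\mathbb E_{\mathcal Q'}G-\mathbb E_{\mathcal Q}G|\le O\big((p^2m)^{1/4}\big)\sqrt{\operatorname{Var}_{\mathcal Q}G}.$$

**Proof:** Let $\ell_{u,r}=\prod_j(1+u_jM_{rj})$, where the product runs over the revealed entries of row $r$. The likelihood ratio of $\mathcal Q'$ to $\mathcal Q$ is

$$\mathbb E_{S,u}\prod_{r\in S}\ell_{u,r}=\sum_R\Pr[R\subseteq S]\;\mathbb E_u\prod_{r\in R}(\ell_{u,r}-1).$$

The summands are orthogonal under $\mathcal Q$, and those with $|R|>t$ are orthogonal to $G$. By the Cauchy–Schwarz inequality, it suffices to show that the summands with $1\le|R|\le t$ have total squared norm $O(p\sqrt m)$.

For independent $u,u'$, let $Z=\mathbb E_{\mathcal Q}[\ell_{u,r}\ell_{u',r}]=\prod_j(1+pu_ju_j')$. The total squared norm is at most

$$\sum_{i=1}^t\binom ni\Big(\frac sn\Big)^{2i}\mathbb E|Z-1|^i\le\sum_{i=1}^t\frac{\mathbb E|Z-1|^i}{i!}.$$

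We have $\mathbb E(Z-1)^2=(1+p^2)^m-1\le2p^2m$. For $i\le t$ we also have $\mathbb EZ^{2i-2}\le\exp(2i^2p^2m)\le e^{2i}$. Thus $\mathbb E|Z-1|^i\le\sqrt{2p^2m(1+e^{2i})}$, and the sum is $O(p\sqrt m)$. ∎

So when rows have $o(\sqrt{m/t})$ revealed entries, no $t$-local statistic separates the two distributions. This is not a lower bound on running time, nor on all algorithms with $(nm)^{O(t)}$ weights.

## 7. Concluding Remarks

Pairwise multiplicative weights were introduced to find clusters of nearly identical rows. We have shown that they learn every set of rows of bounded dimension, whatever the other rows contain. They do so at the minimax rate in the range of Corollary 1, and larger groups extend that range.

Three questions remain. First, when the whole matrix is simple and $n$ is much larger than $m^{d/2}$, we do not know whether the minimax rate can be reached in polynomial time. Theorem 4 does not address this case, since its other rows are random. Second, we do not know whether the term $sm^{2/3}$ in Theorem 2 can be reduced to $s\sqrt m$ while keeping the dependence on $\alpha$ linear. Third, it would be valuable to derive the optimality of the whole tradeoff from a standard complexity assumption.

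## Appendix

We prove (9). Drop the index $j$, and put

$$\sigma=\mathbb EX=g\,x_{I,j},\qquad\lambda=\mathbb EY=g\,\pi_{I,j},\qquad z=\theta|\sigma|,\qquad u=\theta^2\lambda.$$

Let $E$ denote the left side of (9). We must show that

$$E\ge\frac{h(z)}6-14h(u)-\frac{\theta^2g\lambda}{2N}.$$

Since $f''=1-\tanh^2$, we have $y^2/2-y^4/12\le f(y)\le y^2/2$. Together with convexity this gives $f(z)\ge h(z)/3$. Jensen's inequality then gives $E\ge h(z)/3-u/2$. If $u\ge1/27$, then $u/2\le14h(u)$ and we are done. If $u<1/27$ and $z\ge1/3$, then $u/2\le h(z)/6$ and we are again done.

Suppose now that $u<1/27$ and $z<1/3$. Pointwise,

$$f(\theta X)-Yf(\theta)\ge\frac{\theta^2}2(X^2-Y)-\frac{\theta^4}{12}X^4\,\mathbf 1[Y\ge2].$$

Indeed, both sides vanish when $Y\le1$, and otherwise the bounds on $f$ apply. Counting ordered pairs of distinct blocks gives

$$\mathbb E(X^2-Y)=\frac{(g-1)N}{g(N-1)}\,\sigma^2-\frac{g-1}{N-1}\,\lambda\ge\frac{\sigma^2}2-\frac{g\lambda}N.$$

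We claim that $\mathbb E\big[X^4\mathbf 1[Y\ge2]\big]\le8\sigma^4+56\lambda^2$.

First let $\lambda\ge1$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Hence $\mathbb E(X-\sigma)^4\le4\lambda+3\lambda^2\le7\lambda^2$. The claim follows from $X^4\le8\sigma^4+8(X-\sigma)^4$.

Now let $\lambda<1$. Writing $(Y)_i$ for the falling factorial, we have

$$X^4\mathbf 1[Y\ge2]\le2(Y^4-Y)=2\big((Y)_4+6(Y)_3+7(Y)_2\big).$$

The hypergeometric variable $Y$ satisfies $\mathbb E(Y)_i\le\lambda^i$. So the expectation is at most $28\lambda^2$, which proves the claim.

Combining these estimates and using $z<1/3$,

$$E\ge\frac{z^2}4-\frac{2z^4}3-5u^2-\frac{\theta^2g\lambda}{2N}\ge\frac{z^2}6-5u^2-\frac{\theta^2g\lambda}{2N}.$$

Here $h(z)=z^2$ and $h(u)=u^2$, so (9) follows. ∎
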